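\documentclass[draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mm}{\mathsf{m}}

\title{Exact Strong Converse Asymptotics in Channel Coding and Lossy Source Coding with Finite Code Alphabets and Continuous Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong converse exponents of channel coding and lossy source coding are known and can be computed by iterative algorithms. An exponent, however, leaves a subexponential factor undetermined. This paper determines the correct decoding probability of the best code up to a factor $1+o(1)$ in both problems. We treat memoryless channels with positive densities and memoryless sources with finite distortion values. The code alphabet is finite, the slope parameter lies strictly between zero and one, and nondegeneracy and nonlattice conditions are imposed. The exact result also requires that the log-likelihood ratios take distinct values arbitrarily close to each other, as they do when their distribution is continuous. No symmetry is assumed. The constant is the maximum of a Gaussian integral over a covariance matrix, and it is approached by random codes whose compositions fluctuate with that covariance. Without the closeness requirement, and thus also for finite observation alphabets, the same formula is asymptotically correct within a factor of $1.13$. The converse rests on a covering inequality: in any dimension, half-spaces of vanishing individual Gaussian measure and total measure $\mu$ cover at most $1-\e^{-\mu}+o(1)$.
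\end{abstract}

\section{Introduction}

Above the capacity of a channel, or below the rate distortion function of a source, the probability of correct decoding decays exponentially. The exponent was found by Arimoto~\cite{Arimoto1973} and by Dueck and K\"orner~\cite{DK} for channels, and by Csisz\'ar and K\"orner~\cite{CK} for sources. Algorithms for it were given in~\cite{Arimoto1976,TSZ,JO}. Jitsumatsu and Oohama~\cite{JO} expressed the source exponent with slope parameters and showed that the two problems have parallel structures. An analogy between the two random coding problems was studied by Tridenski and Zamir~\cite{TZ}.

Our aim is to pass from the exponent to the probability. Let $P_{\rm c}(n,M)$ be the largest correct decoding probability of a code with $M$ words of length $n$. We look for an explicit $F_n$ such that $P_{\rm c}(n,M)/F_n\to1$. It turns out that $F_n$ is determined by the distribution that the above algorithms compute, together with one finite-dimensional Gaussian problem. Table~\ref{table} shows where the results stand.

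\begin{table}[h]
\caption{Results on the optimal correct decoding probability. The last two rows require Assumptions~\ref{asA} and~\ref{asB}; $\delta$ is given in Definition~\ref{def:delta}.}
\label{table}
\centering
\begin{tabular}{|l|l|l|}\hline
 & Channel coding & Lossy source coding\\\hline
Exponent & \cite{Arimoto1973,DK} & \cite{CK,JO}\\
Algorithms & \cite{Arimoto1976,TSZ,JO} & \cite{JO}\\
Probability within a factor $1.13$ & Theorem~\ref{th:ch} a) & Theorem~\ref{th:src} a)\\
Probability within $1+o(1)$, if $\delta=0$ & Theorem~\ref{th:ch} c) & Theorem~\ref{th:src} c)\\\hline
\end{tabular}
\end{table}

The closest earlier result is that of Cheng and Nakibo\u{g}lu~\cite{CN}. They bounded the correct decoding probability of constant composition codes with a prefactor of order $n^{-(1-\lambda)/2}$, where $\lambda$ is the slope of the exponent. Below capacity, Altu\u{g} and Wagner~\cite{AW} refined the prefactor of the sphere packing bound, and Honda~\cite{Honda} found exact asymptotics for the average over a random ensemble. At fixed error probability, Moulin~\cite{Moulin} located the optimal $\log M$ within a few nats. Compositions at distance $n^{-1/2}$ from the optimal one matter in his work, as they do here. For sources, Kostina and Verd\'u~\cite{KV} gave the exact performance of random coding and finite-length converses, and Tan~\cite{Tan} studied the third-order term. To our knowledge, none of these works gives matching constants for the best code.

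The obstacle is overlap. Each codeword covers a set of observations, and the usual converses add up the measures of these sets. If the sum is $\mu$, they bound the covered measure by $\min\{1,\mu\}$. A random code covers only $1-\e^{-\mu}$. The same gap appears in the one-shot results of Barman and Fawzi~\cite{BF}. To close it, we must show that no arrangement of the codewords overlaps appreciably less than a random one.

We prove this first for Gaussian half-spaces (Lemma~\ref{lem:gauss}). For these, \v{S}id\'ak's inequality~\cite{Sidak} yields only $1-\e^{-2\mu}+o(1)$. The analogous question for spherical caps was studied by Hoehner and Kur~\cite{HK}. We then transfer the bound to codes by exchanging the positions of observed letters with nearly equal likelihood ratios (Lemma~\ref{lem:cover}). The idea that invariance under small random perturbations forces Poisson behavior is borrowed from Ruzmaikina and Aizenman~\cite{RA}, although their theorem is not used. The exchange step is the reason for the closeness requirement. For a fixed finite observation alphabet we do not determine the exact constant.

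Section II gives the definitions. Sections III and IV state the results for channels and for sources. Section V presents the covering inequalities, and Section VI proves both theorems together. Proofs of the lemmas are in the appendices.

\section{Definitions of exponent functions and prefactors}

Codewords are formed from a finite alphabet $\cA$. The channel output or the source letter is called the observation, and it lies in a measurable space $\Omega$. We fix a slope parameter $\lambda\in(0,1)$. Logarithms are natural.

\subsection{Channel coding}

Let $W(\omega|a)>0$ be transition densities with respect to a $\sigma$-finite measure $\dd\omega$. There is no cost constraint. Define
\begin{align}
P_{\rm c}(n,M)=\max_{x_1,\dots,x_M\in\cA^n}\frac1M\int\max_l W^n(\omega^n|x_l)\,\dd\omega^n .
\end{align}

\begin{definition}
Let $p^*$ minimize Gallager's function
\begin{align}
E_0^{(-\lambda)}(p)=-\log\int\Big[\sum_a p(a)W(\omega|a)^{\frac1{1-\lambda}}\Big]^{1-\lambda}\dd\omega .
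\end{align}
Put $\theta=1-\lambda$, $\kappa=\exp\{-E_0^{(-\lambda)}(p^*)\}$, and
\begin{align*}
Z(\omega)=\sum_a p^*(a)W(\omega|a)^{1/\theta},\quad
L(a,\omega)=\frac{W(\omega|a)^{1/\theta}}{Z(\omega)},\quad
Q(\dd\omega)=\frac{Z(\omega)^\theta}{\kappa}\dd\omega .
\end{align*}
\end{definition}

\subsection{Lossy source coding}

Let $P$ be the source distribution and let $d:\Omega\times\cA\to[0,\infty)$ be measurable. Define
\begin{align}
P_{\rm c}(n,M,\Delta)=\max_{x_1,\dots,x_M\in\cA^n}
P^n\Big\{\min_l\sum_{i=1}^n d(\omega_i,x_{l,i})\le n\Delta\Big\}.
\end{align}

\begin{definition}
Fix $\nu>0$, and let $p^*$ maximize the function used in~\cite{JO},
\begin{align}
E_{0,\rm s}^{(-\lambda,\nu)}(p)=\log\int\Big[\sum_a p(a)\e^{-\nu d(\omega,a)}\Big]^{\lambda}P(\dd\omega).
\end{align}
Put $\theta=\lambda$, $\kappa=\exp E_{0,\rm s}^{(-\lambda,\nu)}(p^*)$, and
\begin{align*}
Z(\omega)=\sum_a p^*(a)\e^{-\nu d(\omega,a)},\quad
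L(a,\omega)=\frac{\e^{-\nu d(\omega,a)}}{Z(\omega)},\quad
Q(\dd\omega)=\frac{Z(\omega)^\theta}{\kappa}P(\dd\omega).
\end{align*}
We also write $\jmath=-\log Z\ge0$.
\end{definition}

\subsection{Assumptions common to the two problems}

Let $\cA^*$ be the support of $p^*$ and put $c(a)=\int L(a,\omega)Q(\dd\omega)$. By definition, $\sum_a p^*(a)L(a,\omega)=1$. The first-order optimality condition for $p^*$ states that $c(a)\le1$, with equality on $\cA^*$. Let $(A,Y)$ have the joint distribution $p^*(a)L(a,\omega)Q(\dd\omega)$, and put
\begin{align}
\imath=\log L(A,Y),\qquad R=\E[\imath],\qquad b(\omega)=\E[\imath|Y=\omega].
\end{align}
For a source we also put $\Delta=\E[d(Y,A)]$, so that $R=\E[\jmath(Y)]-\nu\Delta$. These are the rate and the distortion level associated with the slope parameters. Both $\imath$ and $\jmath(Y)$ have all moments, because $L(a,\cdot)\le1/p^*(a)$ on $\cA^*$ and $\kappa Q=\e^{-\lambda\jmath}P$.

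\begin{assumption}[Nondegeneracy]\label{asA}
We have $|\cA^*|\ge2$, the functions $L(a,\cdot)$, $a\in\cA^*$, are linearly independent in $L^2(Q)$, and $c(a)<1$ for $a\notin\cA^*$.
\end{assumption}

For a channel put $r=1$ and $U(a,\omega)=\log L(a,\omega)$. For a source put $r=2$ and $U(a,\omega)=(\log L(a,\omega),\jmath(\omega))$.

\begin{assumption}[Nonlattice]\label{asB}
\begin{itemize}
\item[a)] For each nonzero $t\in\mathbb R^r$ there is an $a\in\cA^*$ for which $\e^{\ii t\cdot U(a,\cdot)}$ is not $Q$-a.e.\ constant.
\item[b)] For each real $t\ne0$, with positive $Q$-probability, $\e^{\ii t\log L(a,\omega)}$ is not constant over $a\in\cA^*$.
\end{itemize}
\end{assumption}

\begin{definition}\label{def:delta}
Let $\ell(\omega)=(\log L(a,\omega))_{a\in\cA^*}$. The \emph{resolution} $\delta$ is the infimum of $\|\ell^1-\ell^2\|_\infty$ over distinct points $\ell^1,\ell^2$ in the support of $\ell(Y)$.
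\end{definition}

Thus $\delta=0$ as soon as this support has one accumulation point.

\subsection{The Gaussian constant}

Let the vector $f(a)$ list an orthonormal basis of the mean-zero functions in $L^2(p^*)$, with $f=0$ outside $\cA^*$. Let $g(\omega)$ list a basis of the span, in $L^2(Q)$, of $b-R$ and the functions $L(a,\cdot)-1$, $a\in\cA^*$. For a source we add $\jmath-\E[\jmath(Y)]$ to the span and take it as the first coordinate $g_1$.

Let $(\xi,\eta,s)$ be a centered Gaussian vector with the covariance of $(f(A),g(Y),\imath)$. Its marginal and conditional densities are denoted by $\phi$. Let $C$ be the covariance of $(\eta,s)$, and define the matrix $T$ by $\E[(\eta,s)|\xi]=T\xi$.

\begin{property}\label{prop:basic}
Under Assumption~\ref{asA} the following hold.
\begin{itemize}
\item[a)] The vector $(\xi,\eta,s)$ is nondegenerate, and $\xi\mapsto\E[\eta|\xi]$ is injective.
\item[b)] If $\delta=0$, then Assumption~\ref{asB} b) holds. For a channel, Assumption~\ref{asB} a) then holds as well.
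\end{itemize}
\end{property}

Let $\mm$ be the measure with density $\phi(\eta)$ with respect to Lebesgue measure on the whole $\eta$-space for a channel, and on the hyperplane $\eta_1=0$ for a source. For a measure $\pi$ on the $\xi$-space, put
\begin{align}
I(\eta|\xi)=\frac{\phi(\eta,s=0\,|\,\xi)}{\phi(\eta)},\qquad I_\pi(\eta)=\int I(\eta|\xi)\,\pi(\dd\xi).
\end{align}
If $\pi=N(0,\Sigma)$, we write $I_\Sigma$. Then $\phi(\eta)I_\Sigma(\eta)$ is the density of $N(0,C+T(\Sigma-\mathrm{Id})T^{\mathsf T})$ at $(\eta,0)$.

\begin{definition}
We define
\begin{align}
\Xi=\max_{\Sigma\succeq0}\int I_\Sigma(\eta)^\theta\,\mm(\dd\eta).\label{eq:Xi}
\end{align}
\end{definition}

The integral is Gaussian, and $\Sigma$ has order $|\cA^*|-1$. The variable $\xi$ describes the deviation of the composition of a codeword from $p^*$. Independent letters correspond to $\Sigma=\mathrm{Id}$, and constant composition corresponds to $\Sigma=0$.

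\begin{lemma}\label{lem:prior}
Under Assumption~\ref{asA}, the maximum in \eqref{eq:Xi} is attained, $0<\Xi<\infty$, and $\int I_\pi^\theta\,\dd\mm\le\Xi$ for every measure $\pi$ of mass at most one.
\end{lemma}
See Appendix~\ref{app:prior} for the proofs of Property~\ref{prop:basic} and Lemma~\ref{lem:prior}.

\section{Exact asymptotics in channel coding}

\begin{theorem}\label{th:ch}
Suppose that Assumptions~\ref{asA} and~\ref{asB} hold and that $\log M=nR+o(\sqrt n)$. Put
\begin{align}
F_n=\Gamma(\lambda)\,\Xi\;n^{-(1-\lambda)/2}M^{-\lambda}\exp\{-nE_0^{(-\lambda)}(p^*)\}.
\end{align}
\begin{itemize}
\item[a)] Every limit point of $P_{\rm c}(n,M)/F_n$ lies in $[1,\,1/\Gamma(1+\lambda)]$.
\item[b)] For each $\epsilon>0$ there is a $\delta_0>0$, depending only on $\lambda$ and $\epsilon$, such that every limit point is at most $1+\epsilon$ if $\delta<\delta_0$.
\item[c)] If $\delta=0$, then $P_{\rm c}(n,M)=(1+o(1))F_n$.
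\end{itemize}
\end{theorem}

Here $\Gamma$ is the gamma function, and limit points are taken in $[0,\infty]$. Since $\Gamma>0.885$ on $[1,2]$, the interval in a) is contained in $[1,1.13]$. For $M=\lceil\e^{nR}\rceil$ the exponent of $F_n$ is Arimoto's expression $\lambda R+E_0^{(-\lambda)}(p^*)$. The proof is given in Section VI.

\begin{corollary}
Let $|\cA|=2$, and suppose that the support of the log-likelihood ratio has a finite accumulation point. Then the conclusion of Theorem~\ref{th:ch} c) holds for every $\lambda\in(0,1)$. If the channel is also output symmetric, then
\begin{align}
\Xi=(2\pi V_0)^{-\theta/2}\,(1+\theta V_1/V_0)^{-1/2},\label{eq:sym}
\end{align}
where $V_0=\E[\mathrm{Var}(\imath|Y)]$ and $V_1=\mathrm{Var}(b(Y))$.
\end{corollary}

\begin{IEEEproof}
The two rows of $W$ differ. Hence $E_0^{(-\lambda)}$ is negative in the interior of the simplex and zero at its vertices, and Assumption~\ref{asA} follows. The vector $\ell$ is a continuous injective function of the log-likelihood ratio, so $\delta=0$. Property~\ref{prop:basic} b) gives Assumption~\ref{asB}.

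In the symmetric case take $p^*$ uniform. Let $\eta_b\sim N(0,V_1)$ be the linear function of $\eta$ corresponding to $b-R$. Then $I_{\rm Id}(\eta)=(2\pi V_0)^{-1/2}\e^{-\eta_b^2/2V_0}$, and $\int I_{\rm Id}^\theta\,\dd\mm$ is the right side of \eqref{eq:sym}. By symmetry, $(\eta_b,s)$ is independent of $\xi$. Thus $\int I(\eta|\xi)I_{\rm Id}(\eta)^{\theta-1}\mm(\dd\eta)$ does not depend on $\xi$. H\"older's inequality \eqref{eq:holder} then shows that $\Sigma=\mathrm{Id}$ is optimal.
\end{IEEEproof}

\section{Exact asymptotics in lossy source coding}

\begin{theorem}\label{th:src}
Suppose that Assumptions~\ref{asA} and~\ref{asB} hold and that $\log M=nR+o(\sqrt n)$. Put
\begin{align}
F_{n,\rm s}=\frac{\Gamma(1-\lambda)}{\lambda}\,\Xi\;n^{-(1+\lambda)/2}M^{\lambda}
\exp\{n[E_{0,\rm s}^{(-\lambda,\nu)}(p^*)+\lambda\nu\Delta]\}.
\end{align}
\begin{itemize}
\item[a)] Every limit point of $P_{\rm c}(n,M,\Delta)/F_{n,\rm s}$ lies in $[1,\,1/\Gamma(2-\lambda)]$.
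\item[b)] For each $\epsilon>0$ there is a $\delta_0>0$, depending only on $\lambda$ and $\epsilon$, such that every limit point is at most $1+\epsilon$ if $\delta<\delta_0$.
\item[c)] If $\delta=0$, then $P_{\rm c}(n,M,\Delta)=(1+o(1))F_{n,\rm s}$.
\end{itemize}
\end{theorem}

The exponent of $F_{n,\rm s}$ is the slope-parameter expression of~\cite{JO}.

\begin{corollary}
Let $P$ have a density on $\mathbb R$, let $\cA\subset\mathbb R$ be finite, and let $d(\omega,a)=(\omega-a)^2$. If $|\cA^*|\ge2$ and $c(a)<1$ outside $\cA^*$, then the conclusion of Theorem~\ref{th:src} c) holds.
\end{corollary}

\begin{IEEEproof}
The functions $\e^{2\nu a\omega}$ are linearly independent on any set of positive Lebesgue measure, which gives Assumption~\ref{asA}. The map $\ell$ is continuous and injective, so $\delta=0$. It remains to check Assumption~\ref{asB} a). Suppose that it fails at $(t_1,t_2)$. For $a\ne a'$, the function $\log L(a,\cdot)-\log L(a',\cdot)$ is affine and nonconstant, so $t_1=0$. Since $\jmath$ is analytic and nonconstant, $t_2=0$ as well.
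\end{IEEEproof}

\section{Covering inequalities}

Let $\gamma$ denote the standard Gaussian measure, and let $\bar\Phi$ denote the one-dimensional Gaussian tail.

\begin{lemma}\label{lem:gauss}
For each $\epsilon>0$ there is an $a_0$ with the following property. In any dimension, let $H_l=\{z:\langle z,v_l\rangle\ge a_l\}$ be finitely many half-spaces with $|v_l|=1$ and $a_l\ge a_0$. Then
\begin{align}
\gamma\Big(\bigcup_lH_l\Big)\le1-\exp\Big\{-\sum_l\gamma(H_l)\Big\}+\epsilon .
\end{align}
\end{lemma}
See Appendix~\ref{app:gauss} for the proof. No condition is placed on the angles between the $v_l$.

Define the score $S(x,\omega^n)=\sum_i\log L(x_i,\omega_i)$. Given sets $\cO_1,\cO_2\subset\Omega$ and $\zeta>0$, call $(x,\omega^n)$ \emph{typical} if the following holds for $h=1,2$. The empirical distribution of the $x_i$ over $\{i:\omega_i\in\cO_h\}$ is within total variation $\zeta$ of the distribution of $A$ given $Y\in\cO_h$.

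\begin{lemma}\label{lem:cover}
For each $\epsilon\in(0,1)$ there is a $\delta_1>0$, depending only on $\epsilon$, with the following property. If $\delta<\delta_1$, there are disjoint sets $\cO_1,\cO_2$ of positive $Q$-measure and numbers $\zeta,n_0>0$ for which the statement below holds.

Let $Y^n$ be a uniformly random permutation of a fixed sequence that has at least $n_0$ entries in each $\cO_h$. Let $x_1,\dots,x_M\in\cA^n$ and $t\in\mathbb R$ be arbitrary, and put $S_l=S(x_l,Y^n)$. Then
\begin{align}
\Pr\{\max_lS_l\ge t\}\le1-\e^{-\mu}+\epsilon(1+\mu)+\mu',\label{eq:cover}
\end{align}
where
\begin{align*}
\mu&=\sum_l\Pr\{S_l\ge t\},\\
\mu'&=\sum_l\Pr\{S_l>t+\log(1/\epsilon)\}+\sum_l\Pr\{S_l\ge t,\ (x_l,Y^n)\text{ is not typical}\}.
\end{align*}
\end{lemma}
See Appendix~\ref{app:cover} for the proof. Because Lemma~\ref{lem:cover} only permutes the observation, it can be applied with all symmetric statistics of $\omega^n$ held fixed. This is what allows us to treat asymmetric channels and sources.

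\section{The match of the upper and lower bounds}

Assumptions~\ref{asA} and~\ref{asB} are in force throughout this section, and $\log M=nR+o(\sqrt n)$.

\subsection{A common expression for the two problems}

Define
\begin{align*}
u(x,\omega^n)&=S(x,\omega^n)-\log M+\tfrac12\log n, & w(x)&=\prod_ic(x_i),\\
\eta_n(\omega^n)&=n^{-1/2}\sum_ig(\omega_i), & \xi_n(x)&=n^{-1/2}\sum_if(x_i).
\end{align*}
We introduce a measure $\mm_n$ on pairs $(\omega^n,\tau)\in\Omega^n\times\mathbb R$. For a channel it is the product of $Q^n$ and Lebesgue measure. For a source it is $\sqrt n\,Q^n$, with
\begin{align}
\tau=\sum_i\jmath(\omega_i)-n\nu\Delta-\log M+\tfrac12\log n .
\end{align}
In the latter case the first coordinate of $\eta_n$ is $(\tau+o(\sqrt n))/\sqrt n$. In both cases $\mm_n$ is invariant under permutations of $\omega^n$. Put
\begin{align}
J_n=\max_{x_1,\dots,x_M}\int\e^{\theta\tau}\,\mathbf 1\{\max_lu(x_l,\omega^n)\ge\tau\}\,\dd\mm_n .\label{eq:J}
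\end{align}

For a channel, $W^n(\omega^n|x)\dd\omega^n=\kappa^n\e^{\theta S}Q^n(\dd\omega^n)$ and $\e^{\theta u}=\theta\int_{-\infty}^u\e^{\theta\tau}\dd\tau$. For a source, $P=\kappa\e^{\lambda\jmath}Q$, and $u\ge\tau$ is exactly the distortion constraint. Therefore
\begin{align}
P_{\rm c}(n,M)&=\theta\,\kappa^nM^{-\lambda}n^{-(1-\lambda)/2}J_n,\\
P_{\rm c}(n,M,\Delta)&=\kappa^n\e^{n\lambda\nu\Delta}M^{\lambda}n^{-(1+\lambda)/2}J_n .
\end{align}
Theorems~\ref{th:ch} and~\ref{th:src} are thus consequences of the next proposition.

\begin{proposition}\label{prop:J}
We have
\begin{align}
\frac{\Gamma(1-\theta)}{\theta}\le\liminf J_n\le\limsup J_n\le\frac1{\theta(1-\theta)} .
\end{align}
For each $\epsilon>0$ there is a $\delta_0(\theta,\epsilon)>0$ such that $\delta<\delta_0$ implies $\limsup J_n\le(1+\epsilon)\Gamma(1-\theta)/\theta$.
\end{proposition}

The proof uses the following estimates for a single codeword.

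\begin{lemma}\label{lem:first}
There are constants $C_1,c_1>0$ such that the following hold for large $n$.
\begin{itemize}
\item[a)] $\mm_n\{\tau\in[t,t+1]\}\le C_1$ for all $t$. The image of $\mm_n$ under $(\tau,\eta_n)$ converges to $\dd\tau\,\mm(\dd\eta)$ against bounded continuous functions with bounded support in $\tau$.
\item[b)] There are sets $\cT_n\supset\{|\eta_n|\le c_1\sqrt n\}$ with $Q^n(\cT_n^c)\le\e^{-c_1n}$ such that, for all $x\in\cA^n$ and all $t,t'$,
\begin{align*}
M\,\mm_n\{u\in[t,t+1],\ \tau\in[t',t'+1],\ \omega^n\in\cT_n\}\le C_1\sqrt{w(x)}\,\e^{-t}.
\end{align*}
\item[c)] For continuous $\varphi$ with compact support, uniformly in $x\in\cA^n$,
\begin{align*}
M\int\varphi(u,\tau,\eta_n)\,\dd\mm_n
=w(x)\int\varphi(u,\tau,\eta)\,\e^{-u}I(\eta|\xi_n(x))\,\dd u\,\dd\tau\,\mm(\dd\eta)+o(1).
\end{align*}
\item[d)] Let $\pi(\dd\xi)=h(\xi)\phi(\xi)\dd\xi$ be a probability measure with $h$ bounded and continuous. Draw $X$ with probability proportional to $h(\xi_n(x))\prod_ip^*(x_i)$. For each fixed $N$,
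\begin{align*}
M\Pr\{\tau\le u(X,\omega^n)\le\tau+N\}=(1-\e^{-N})\e^{-\tau}I_\pi(\eta_n)+o(1)
\end{align*}
uniformly on $\{|\tau|,|\eta_n|\le N\}$, outside a set of $\mm_n$-measure $o(1)$.
\end{itemize}
\end{lemma}
See Appendix~\ref{app:first} for the proof.

\subsection{The lower bound}

Draw $M$ codewords independently as in Lemma~\ref{lem:first} d). Since $1-(1-q)^M\ge1-\e^{-Mq}$, we have
\begin{align*}
\liminf J_n&\stackrel{\rm(a)}\ge\iint\e^{\theta\tau}\big[1-\exp\{-\e^{-\tau}I_\pi(\eta)\}\big]\dd\tau\,\mm(\dd\eta)\\
&\stackrel{\rm(b)}=\int_0^\infty\frac{1-\e^{-\mu}}{\mu^{1+\theta}}\dd\mu\int I_\pi^\theta\,\dd\mm
=\frac{\Gamma(1-\theta)}\theta\int I_\pi^\theta\,\dd\mm .
\end{align*}
Step (a) uses Lemma~\ref{lem:first} a) and d) and then lets $N\to\infty$. Step (b) substitutes $\mu=\e^{-\tau}I_\pi(\eta)$. By smoothing and truncation, the optimal $N(0,\Sigma)$ is a weak limit of admissible measures $\pi$. As $I(\eta|\cdot)$ is bounded and continuous, Fatou's lemma gives
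\begin{align}
\liminf J_n\ge\frac{\Gamma(1-\theta)}\theta\,\Xi .\label{eq:lower}
\end{align}
The factor $\Xi$ is common to all bounds on $J_n$: in Proposition~\ref{prop:J}, $J_n$ is measured in units of $\Xi$, that is, its inequalities are assertions about $J_n/\Xi$. Thus \eqref{eq:lower} is its first inequality.

\subsection{The upper bound}

Take codes attaining \eqref{eq:J}. Pass to a subsequence on which $J_n$ tends to its upper limit and
\begin{align*}
\pi_n=\frac1M\sum_lw(x_l)\,\delta_{\xi_n(x_l)}
\end{align*}
converges vaguely to a measure $\pi$ of mass at most one. Here $\delta_\xi$ is the point mass at $\xi$. Write $u_l=u(x_l,\omega^n)$.

\emph{1) Truncation.} By Lemma~\ref{lem:first} a), the region $\tau<-N$ contributes $O(\e^{-\theta N})$ to $J_n$. By b) and the union bound, the region $\tau>N$, $\omega^n\in\cT_n$, contributes $O(\e^{-(1-\theta)N})$. Outside $\cT_n$, the part $\tau\le c_1n/2$ contributes $O(\sqrt n\,\e^{-c_1n/2})$. The part $\tau>c_1n/2$ is also exponentially small, because Markov's inequality gives $Q^n\{\max_lu_l\ge t\}\le\sqrt n\,\e^{-t}$. Finally, for fixed $N$, part a) lets us discard large $|\eta_n|$ at arbitrarily small cost. It therefore suffices to consider a bounded box in $(\tau,\eta)$. For a source, the coordinate $\eta_1$ tends to zero and is omitted in forming boxes.

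\emph{2) First moments.} Divide the box into small boxes, and let $\mathcal B$ be one of them. We use the same letter for its preimage under $(\tau,\eta_n)$. By Property~\ref{prop:basic} a), the integral on the right of Lemma~\ref{lem:first} c) is a continuous function of $\xi_n(x)$ that vanishes at infinity. Averaging c) over the codewords and bounding the tail in $u$ by b), we obtain for each $B\ge0$
\begin{align}
\frac1{\mm_n(\mathcal B)}\sum_l\mm_n(\mathcal B\cap\{u_l\ge\tau+B\})\to\e^{-B}\bar\mu .\label{eq:mean}
\end{align}
Here $\bar\mu$ is the average of $\e^{-\tau}I_\pi(\eta)$ over $\mathcal B$ under $\dd\tau\,\mm(\dd\eta)$. Hence the covered fraction of $\mathcal B$, namely the fraction on which $\max_lu_l\ge\tau$, is at most $\psi(\bar\mu)+o(1)$ with
\begin{align}
\psi(\mu)=\min\{1,\mu\}.\label{eq:psi1}
\end{align}

\emph{3) Overlap.} Suppose now that $\delta<\delta_1(\epsilon)$, and take $\cO_1,\cO_2,\zeta,n_0$ from Lemma~\ref{lem:cover}. Sequences with fewer than $n_0$ entries in some $\cO_h$ form an exponentially small part of $\mathcal B$.

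Pairs that are not typical contribute $o(1)$ to \eqref{eq:mean}. To check this uniformly, take any sequence of words $x$ whose types converge. If the limit is not $p^*$, then $w(x)\to0$ or $|\xi_n(x)|\to\infty$, so $M\mm_n(\mathcal B\cap\{u\ge\tau\})\to0$ by b) and c). If the limit is $p^*$, the change of measure \eqref{eq:change} and Hoeffding's inequality show that the atypical part is exponentially small.

Apply Lemma~\ref{lem:cover} to each $(\omega^n,\tau)\in\mathcal B$ with $t=\tau+\log M-\frac12\log n$, and integrate. This is legitimate because $\mathcal B$ and $\mm_n$ are permutation invariant. By \eqref{eq:mean}, the averages of $\mu$ and $\mu'$ tend to $\bar\mu$ and $\epsilon\bar\mu$. Jensen's inequality shows that \eqref{eq:psi1} can be replaced by
\begin{align}
\psi(\mu)=\min\{1,\ \mu,\ 1-\e^{-\mu}+\epsilon+2\epsilon\mu\}.\label{eq:psi2}
\end{align}

\emph{4) Integration.} For either choice of $\psi$,
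\begin{align*}
\limsup J_n\stackrel{\rm(a)}\le\iint\e^{\theta\tau}\psi(\e^{-\tau}I_\pi(\eta))\,\dd\tau\,\mm(\dd\eta)
\stackrel{\rm(b)}\le\Xi\int_0^\infty\frac{\psi(\mu)}{\mu^{1+\theta}}\dd\mu .
\end{align*}
Step (a) follows by shrinking the small boxes, using the continuity of $I_\pi$, and then removing the truncation. Step (b) follows from the substitution used above and Lemma~\ref{lem:prior}. For \eqref{eq:psi1} the last integral equals $1/(\theta(1-\theta))$. For \eqref{eq:psi2} it depends only on $\theta$ and $\epsilon$, and it tends to $\Gamma(1-\theta)/\theta$ as $\epsilon\to0$ by dominated convergence. This proves the bounds of Proposition~\ref{prop:J} for $J_n/\Xi$, and with them Theorems~\ref{th:ch} and~\ref{th:src}. \hfill\IEEEQED

\appendices

\section{Proofs of Property~\ref{prop:basic} and Lemma~\ref{lem:prior}}\label{app:prior}

\begin{IEEEproof}[Proof of Property~\ref{prop:basic}]
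The distribution of $(A,Y)$ is equivalent to $p^*\times Q$. Suppose that $F(A)+G(Y)+t\imath=0$ almost surely. If $t\ne0$, the functions $L(a,\cdot)$ are proportional, contrary to Assumption~\ref{asA}. If $t=0$, both $F$ and $G$ are constant. This proves nondegeneracy.

Next, the function $\E[\xi\cdot f(A)|Y=\omega]=\sum_ap^*(a)(\xi\cdot f(a))L(a,\omega)$ belongs to the span of $g$. If $\E[\eta|\xi]=0$, it is orthogonal to that span and so vanishes. Linear independence gives $\xi=0$.

If Assumption~\ref{asB} b) fails at $t$, all differences of coordinates of $\ell$ lie in $(2\pi/t)\mathbb Z$. These differences determine $\ell$, because $\sum_ap^*(a)\e^{\ell_a}=1$. Hence $\delta\ge\pi/|t|$. If a) fails for a channel, each coordinate of $\ell$ lies in a translate of that lattice, and again $\delta>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:prior}]
The integral $\int I(\eta|\xi)\mm(\dd\eta)$ is the conditional density at zero of $s$, or of $(s,\eta_1)$, given $\xi$. It is bounded in $\xi$. Since $\mm$ is finite and $\theta<1$, the functions $I_\pi^\theta$ are uniformly integrable. By Property~\ref{prop:basic} a), $I_\Sigma\to0$ pointwise as $\|\Sigma\|\to\infty$. Thus the positive continuous function $F(\Sigma)=\int I_\Sigma^\theta\,\dd\mm$ vanishes at infinity, and it has a maximizer $\Sigma_*$.

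Write $I_*=I_{\Sigma_*}$ and $H(\xi)=\int I(\eta|\xi)I_*(\eta)^{\theta-1}\mm(\dd\eta)$. The mean of $H$ under $N(0,\Sigma_*)$ is $\Xi<\infty$. The integrand is a constant times the exponential of a quadratic form in $(\xi,\eta)$. Hence $H(\xi)=H(0)\exp(\frac12\xi^{\mathsf T}D\xi)$ for a symmetric matrix $D$. For $\Sigma\succeq0$ near $\Sigma_*$,
\begin{align*}
G(\Sigma):=\int I_\Sigma I_*^{\theta-1}\dd\mm=H(0)\det(\mathrm{Id}-\Sigma D)^{-1/2}.
\end{align*}
Differentiating these Gaussian integrals gives $\nabla F=\theta\nabla G$ at $\Sigma_*$. This gradient is a positive multiple of the symmetric matrix $\tilde D=D(\mathrm{Id}-\Sigma_*D)^{-1}$. Optimality over the positive semidefinite cone implies $\tilde D\preceq0$ and $\tilde D\Sigma_*=0$. Therefore $D=\tilde D(\mathrm{Id}-\Sigma_*D)=\tilde D$, and $H\le H(0)=G(\Sigma_*)=\Xi$. By H\"older's inequality,
\begin{align}
\int I_\pi^\theta\,\dd\mm\le\Big(\int H\,\dd\pi\Big)^\theta\Big(\int I_*^\theta\,\dd\mm\Big)^{1-\theta}\le\Xi .\label{eq:holder}
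\end{align}
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

We use Pr\'ekopa's theorem~\cite{Prekopa} that marginals, and hence convolutions, of log-concave functions are log-concave.

\begin{lemma}\label{lem:slice}
For $m_0,\epsilon_1\in(0,1)$ there are $\rho,\alpha_0>0$ with the following property. Let $K$ be convex with $\gamma(K)\ge m_0$, and put $\beta=\int_Kz\,\gamma(\dd z)$. Let $H=\{\langle z,v\rangle\ge\alpha\}$, where $|v|=1$, $\alpha\ge\alpha_0$, and $\alpha|\langle\beta,v\rangle|\le\rho$. Then
\begin{align*}
\gamma(K\cap H)\le(\gamma(K)+\epsilon_1)\gamma(H).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $h(t)\in[0,1]$ be the conditional measure of $K$ given $\langle z,v\rangle=t$. Put $\bar h(t)=\E[h(t+G)]$, where $G\sim N(0,1)$. Both functions are log-concave, and we have $\bar h(0)=\gamma(K)$ and $\bar h'(0)=\langle\beta,v\rangle$. Hence
\begin{align}
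\bar h(t)\le\gamma(K)\e^{2\rho/m_0},\qquad0\le t\le2\alpha .\label{eq:tangent}
\end{align}
Choose $c$ with $\Pr\{|G|>c\}<m_0/2$. Some $t_0\in[-c,c]$ then has $h(t_0)\ge m_0/2$. For $t\in[\alpha,2\alpha]$ and $t'\in[t-2\sqrt\alpha,t]$, log-concavity between $t_0$ and $t$ gives
\begin{align*}
h(t')\ge h(t)(m_0/2)^{2\sqrt\alpha/(\alpha-c)} .
\end{align*}
Thus $\bar h(t-\sqrt\alpha)\ge(1-o(1))h(t)$ as $\alpha\to\infty$, with $o(1)$ depending only on $m_0$. Combine this with \eqref{eq:tangent}, integrate over $t\in[\alpha,2\alpha]$, and use $\bar\Phi(2\alpha)/\bar\Phi(\alpha)\to0$. A small $\rho$ and a large $\alpha_0$ give the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gauss}]
We prove the bound with $5\epsilon$ in place of $\epsilon$, for $\epsilon<1/\e$. Put $\Lambda_0=\log(1/\epsilon)$. We may assume that $\mu=\sum_l\gamma(H_l)\le\Lambda_0$, since the bound is trivial otherwise. Take $\rho,\alpha_0$ from Lemma~\ref{lem:slice} with $m_0=\epsilon$ and $\epsilon_1=\epsilon/\Lambda_0$. Enlarge $\alpha_0$ and choose integers $J$ and then $N$ so that
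\begin{align}
\Lambda_0^2/J+\Lambda_0\bar\Phi(\alpha_0)\le\epsilon,\qquad(1+\Lambda_0)J/(\rho^2N)\le\epsilon .\label{eq:const}
\end{align}
Assign the half-spaces independently and uniformly to $J$ groups. Let $K_j$ be the complement of the union of the first $j$ groups. These sets are convex, and $K_0$ is the whole space.

\emph{1) A scale at which the barycenters are small.} Let $G_1,\dots,G_N,Z_{N+1}$ be independent standard Gaussian vectors. Put $Z_i=(G_i+Z_{i+1})/\sqrt2$ and $G=Z_1$. Let $\mathcal F_i$ be generated by the grouping and $G_1,\dots,G_i$. Then $G=G'+2^{-(i-1)/2}Z_i$, where $G'$ is $\mathcal F_{i-1}$-measurable and $Z_i$ is standard and independent of $\mathcal F_{i-1}$.

Put $X_{i,j}=\Pr\{G\in K_j|\mathcal F_i\}$. Since $G_i$ and $Z_{i+1}$ enter symmetrically,
\begin{align*}
\beta_{i,j}:=\E[\mathbf 1_{K_j}(G)Z_i|\mathcal F_{i-1}]=\sqrt2\,\E[(X_{i,j}-X_{i-1,j})G_i|\mathcal F_{i-1}].
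\end{align*}
Bessel's inequality and the orthogonality of martingale increments give $\sum_i\E|\beta_{i,j}|^2\le1/2$. We can therefore fix $i\le N$ such that, with $\beta_j=\beta_{i,j}$,
\begin{align}
\sum_{j=0}^{J-1}\E|\beta_j|^2\le J/(2N).\label{eq:bary}
\end{align}

From now on we condition on $\mathcal F_{i-1}$ and regard all sets as sets of values $z$ of $Z_i$. Then $H_l=\{\langle z,v_l\rangle\ge\alpha_l\}$, where
\begin{align*}
\alpha_l=2^{(i-1)/2}(a_l-\langle G',v_l\rangle)=\langle Z_i,v_l\rangle-2^{(i-1)/2}(\langle G,v_l\rangle-a_l).
\end{align*}
Put $\Lambda=\sum_l\bar\Phi(\alpha_l)$, so that $\E\Lambda=\mu$. Let $\Lambda'$ be the part of this sum with $\alpha_l<\alpha_0$. For $j\ge1$, let $\Lambda_j$ be the part with $\alpha_l\ge\alpha_0$ and $l$ in group $j$.

Given only the event $\langle G,v_l\rangle\ge a_l$, the overshoot $\langle G,v_l\rangle-a_l$ tends to zero and $\langle Z_i,v_l\rangle$ tends to infinity, in probability, as $a_l\to\infty$. So $\alpha_l\to\infty$ in probability, uniformly in $i\le N$ and in the dimension. We choose $a_0$ so large that $\E\Lambda'\le\epsilon$. Also, the $\alpha_l$ do not depend on the grouping. Averaging over the grouping and using \eqref{eq:const} gives
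\begin{align}
\E\Big[\mathbf 1\{\Lambda\le\Lambda_0\}\sum_{j=1}^J\Lambda_j^2\Big]\le\epsilon .\label{eq:square}
\end{align}

\emph{2) Adding one group.} Suppose that $\Lambda\le\Lambda_0$, and put $k_j=\gamma(K_j)$. Partition $K_{j-1}\setminus K_j$ into sets $B_l\subset K_{j-1}\cap H_l$, with $l$ in group $j$. Write $\beta=\beta_{j-1}$.

Consider the indices with $\alpha_l\ge\alpha_0$ and $\alpha_l|\langle\beta,v_l\rangle|>\rho$. Let $\beta^l$ be the component of $\beta$ orthogonal to $v_l$. On $B_l$ we have
\begin{align*}
\rho^2\le\langle z,v_l\rangle^2\langle\beta,v_l\rangle^2\le2\langle z,\beta\rangle^2+2\langle z,\beta^l\rangle^2 .
\end{align*}
The $B_l$ are disjoint, and $\langle z,\beta^l\rangle$ is independent of $H_l$. Integrating, we find that the total measure of these $B_l$ is at most $2(1+\Lambda_0)|\beta|^2/\rho^2$.

If $k_{j-1}\ge\epsilon$, Lemma~\ref{lem:slice} applies to all other indices with $\alpha_l\ge\alpha_0$. Their sets $B_l$ have total measure at most $(k_{j-1}+\epsilon_1)\Lambda_j$. The indices with $\alpha_l<\alpha_0$ contribute at most $\Lambda'$ over all groups.

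\emph{3) Iteration.} Use $1-\Lambda_j\ge\e^{-\Lambda_j}-\Lambda_j^2$ and iterate. Up to and including the first $j$ with $k_j<\epsilon$, or up to $J$ if there is none, we obtain $k_j\ge\e^{-\Lambda}-\mathcal E$, where
\begin{align*}
\mathcal E=\sum_{j=1}^J\Lambda_j^2+\epsilon+\Lambda'+\frac{2(1+\Lambda_0)}{\rho^2}\sum_{j=0}^{J-1}|\beta_j|^2 .
\end{align*}
If such a first $j$ exists, then $\e^{-\Lambda}-\mathcal E<\epsilon$. If $\Lambda>\Lambda_0$, then $\e^{-\Lambda}<\epsilon$. So in every case
\begin{align*}
k_J\ge\e^{-\Lambda}-\epsilon-\mathbf 1\{\Lambda\le\Lambda_0\}\,\mathcal E .
\end{align*}
Take expectations and use \eqref{eq:const}--\eqref{eq:square} and Jensen's inequality. The uncovered Gaussian measure $\E k_J$ is at least $\e^{-\mu}-5\epsilon$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Put $B=\log(1/\epsilon)$. We choose a large $\sigma\ge16B$ depending only on $\epsilon$, and then a small $\delta_1$ depending only on $\sigma$ and $\epsilon$. The requirements on them appear below.

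\emph{1) Small exchanges.} Take distinct support points $\ell^1,\ell^2$ at distance less than $\delta_1$. The vectors $q_h(a)=p^*(a)\e^{\ell^h_a}$ are probability distributions. Put $\Theta=\ell^1-\ell^2=\log(q_1/q_2)$. Let $D=\Theta(A_1)-\Theta(A_2)$, where $A_1\sim q_1$ and $A_2\sim q_2$ are independent. Then $|D|\le2\delta_1$ and
\begin{align*}
m:=\E D=\sum_a(q_1(a)-q_2(a))\Theta(a)\in(0,2\delta_1].
\end{align*}
For $h=1,2$ we have $\E[\Theta(A_h)^2]=(1+O(\delta_1))m$ and $|\E\Theta(A_h)|\le m$. Hence $\E D^2=(2+O(\delta_1))m$, with absolute implied constants. Put $k=\lceil\sigma/m\rceil$. For $k$ independent copies of $D$, Chebyshev's inequality gives
\begin{align}
\Big|\frac12\sum_jD_j-\frac\sigma2\Big|\le\frac\sigma8,\qquad
\Big|\frac14\sum_jD_j^2-\frac\sigma2\Big|\le\frac\sigma8\label{eq:cheb}
\end{align}
with probability $1-O(1/\sigma)$. We require this probability to be at least $1-\epsilon/2$.

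Let $\cO_h=\{\omega:\|\ell(\omega)-\ell^h\|_\infty\le\zeta\}$, with $\zeta$ small enough that the two sets are disjoint. Regard the entries of the fixed sequence as labeled. Independently of $Y^n$, sample $k$ entries without replacement from each $\cO_h$, and pair them in order. Exchanging the positions within pairs defines a free action of $\{\pm1\}^k$ on the arrangements. Given the pairs and the orbit of $Y^n$, the arrangement is a uniform point $z$ of a cube $\{\pm1\}^k$. On this cube,
\begin{align*}
S_l=s_l+\langle v_l,z\rangle,
\end{align*}
where $2v_{l,j}z_j$ is the decrease in $S_l$ caused by exchanging pair $j$. Call $l$ \emph{regular} for the cube if
\begin{align*}
\|v_l\|_\infty\le2\delta_1,\qquad\sigma/4\le|v_l|^2\le\sigma,\qquad\sigma/4\le t-s_l\le\sigma .
\end{align*}

\emph{2) Most covering words are regular.} Fix $Y^n$ and $l$ such that $(x_l,Y^n)$ is typical and $t\le S_l\le t+B$. Consider the letters of $x_l$ at the positions of the sampled entries. Their joint distribution is within total variation $O(k\zeta+k^2/n_0)$ of $(q_1\times q_2)^k$. If pair $j$ has letters $a_1,a_2\in\cA^*$, then $2v_{l,j}z_j$ is within $4\zeta$ of $\Theta(a_1)-\Theta(a_2)$. Moreover,
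\begin{align*}
t-s_l=\langle v_l,z\rangle-(S_l-t),\qquad0\le S_l-t\le\sigma/16 .
\end{align*}
Choose $\zeta$ small and $n_0$ large in terms of $k$, $\delta_1$ and $\epsilon$. By \eqref{eq:cheb}, $l$ is then regular with probability at least $1-\epsilon$ over the choice of pairs. Summing over $l$ gives
\begin{align}
\Pr\{S_l\ge t\text{ for some }l\text{ that is not regular}\}\le\mu'+\epsilon\mu .\label{eq:irreg}
\end{align}

\emph{3) Regular words behave as Gaussian half-spaces.} Fix a cube and put $\Lambda=\sum_l\Pr_z\{S_l\ge t\}$. We claim that
\begin{align}
\Pr\nolimits_z\{S_l\ge t\text{ for some regular }l\}\le1-\e^{-\Lambda}+\epsilon .\label{eq:reg}
\end{align}
We may assume that $\Lambda\le B$. For a regular $l$, the offset $(t-s_l)/|v_l|$ lies in $[\sqrt\sigma/4,2\sqrt\sigma]$. For small $\delta_1$, the Berry--Esseen theorem gives $\Pr_z\{S_l\ge t\}\ge\bar\Phi(2\sqrt\sigma)/2$. The number of regular indices is thus bounded in terms of $\sigma$ and $\epsilon$.

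Replace $z$ by a standard Gaussian vector. The probabilities of the regular half-spaces and of their union change by $o(1)$ as $\delta_1\to0$, uniformly over all such families. Indeed, any sequence of families has a subsequence on which the number of indices, the Gram matrix and the thresholds converge. Lindeberg's central limit theorem applies on it, because $\|v_l\|_\infty\to0$. The boundaries have limiting probability zero, because $|v_l|^2\ge\sigma/4$.

We require $\sqrt\sigma/4$ to be at least the $a_0$ of Lemma~\ref{lem:gauss} for $\epsilon/2$. Then \eqref{eq:reg} holds for small $\delta_1$. Average over the cubes, use $\E\Lambda=\mu$ and Jensen's inequality, and add \eqref{eq:irreg}. This proves \eqref{eq:cover}. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:first}}\label{app:first}

We need a version of Stone's local limit theorem~\cite{Stone} for triangular arrays. Its standard Fourier proof is included.

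\begin{lemma}\label{lem:llt}
For each $n$, let $(U_{n,i},T_{n,i})\in\mathbb R^r\times\mathbb R^{r'}$, $i\le n$, be independent centered vectors with uniformly bounded third moments. Suppose that their average covariance tends to a nonsingular matrix, with Gaussian density $q$. Suppose also that, for every compact $K\subset\mathbb R^r\setminus\{0\}$,
\begin{align*}
\limsup_n\ \sup_{t\in K}\frac1n\sum_i|\E\e^{\ii t\cdot U_{n,i}}|<1 .
\end{align*}
Put $U_n=\sum_iU_{n,i}$ and $T_n=n^{-1/2}\sum_iT_{n,i}$. If $y_n/\sqrt n\to y\in\mathbb R^r\cup\{\infty\}$, then
\begin{align*}
n^{r/2}\Pr\{U_n-y_n\in\dd u,\ T_n\in\dd v\}\to q(y,v)\,\dd u\,\dd v
\end{align*}
against bounded continuous functions with bounded support in $u$, where $q(\infty,\cdot)=0$. In particular, $\sup_y\Pr\{U_n\in y+[0,1]^r\}=O(n^{-r/2})$.
\end{lemma}

\begin{IEEEproof}
The function $\chi(u)=\prod_j[(\sin u_j/u_j)^2+(\sin\pi u_j/(\pi u_j))^2]$ is positive and integrable. It equals $\int\hat\chi(t)\e^{\ii t\cdot u}\dd t$ for a continuous $\hat\chi$ with compact support. Multiply the measure on the left by $\chi(u)$. Its Fourier transform at $(t_0,z)$ is
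\begin{align*}
n^{r/2}\int\hat\chi(t-t_0)\,\e^{-\ii t\cdot y_n}\,\E\e^{\ii(t\cdot U_n+z\cdot T_n)}\dd t .
\end{align*}
Outside a small fixed ball about $t=0$ the integrand is exponentially small, by the hypothesis and the arithmetic--geometric mean inequality. Inside the ball, replace $t$ by $t/\sqrt n$. The moment assumptions give a dominating function $O(\e^{-c|t|^2})$ with $c>0$. By the central limit theorem, the limit is the Fourier transform of $\chi(u)q(y,v)$. For $y=\infty$ it is zero by the Riemann--Lebesgue lemma. L\'evy's continuity theorem gives weak convergence, and we divide by $\chi$. The last assertion follows by taking subsequences of $y_n$.
\end{IEEEproof}

\emph{Part a).} For a channel this is the central limit theorem. For a source, apply Lemma~\ref{lem:llt} under $Q$, with $g_1$ as the local variable and the other coordinates of $g$ as $T_{n,i}$. Assumption~\ref{asB} a) with $t_1=0$ gives the nonlattice condition.

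\emph{Part b).} Let $V_a=L(a,\cdot)Q/c(a)$ and $V_x=\prod_iV_{x_i}$. Then
\begin{align}
M\,Q^n(\dd\omega^n)=\sqrt n\,w(x)\,\e^{-u}\,V_x(\dd\omega^n).\label{eq:change}
\end{align}
For a distribution $p$ on $\cA^*$, consider the means of the bounded functions $L(a,\cdot)$, $a\in\cA^*$, under $\sum_{a'}p(a')V_{a'}$. Their Gram matrix is invertible, so all these means equal one only if $p=p^*$. Choose $\epsilon_0>0$ such that one of them differs from one by more than $2\epsilon_0$ whenever $p$ has a zero. Put
\begin{align*}
\cT_n=\Big\{\omega^n:\Big|\frac1n\sum_iL(a,\omega_i)-1\Big|\le\epsilon_0\text{ for all }a\in\cA^*\Big\}.
\end{align*}
The stated properties of $\cT_n$ follow from the definition of $g$ and Hoeffding's inequality.

By \eqref{eq:change}, the left side of b) is at most $\e^{-t}w(x)n^{r/2}$ times the $V_x$-probability that $\omega^n\in\cT_n$ and $\sum_iU(x_i,\omega_i)$ lies in a given unit cube. It suffices to prove the bound along sequences of words whose types converge to some $p$.
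\begin{itemize}
\item If $p$ charges $\cA\setminus\cA^*$, then $n^{r/2}\sqrt{w(x)}\to0$.
\item If $p$ is supported on a proper subset of $\cA^*$, then $V_x(\cT_n)$ is exponentially small.
\item If $p$ has support $\cA^*$, condition on the observations at letters outside $\cA^*$ and use the last assertion of Lemma~\ref{lem:llt}. Its hypotheses follow from Property~\ref{prop:basic} a) and Assumption~\ref{asB} a).
\end{itemize}

\emph{Part c).} We again argue along subsequences. If $w(x)\to0$, both sides vanish, by b). Otherwise we may assume that the letters of $x$ outside $\cA^*$ form a fixed finite list. If the type tends to $p\ne p^*$, then $|\xi_n|\to\infty$ and the right side vanishes. So does the left side, by \eqref{eq:change} and Hoeffding's inequality.

Suppose that the type tends to $p^*$. Condition on the observations at the exceptional letters. They shift the sums by fixed amounts, and the conditioning can be removed by dominated convergence. Under $V_x$, the vector $(\eta_n,(S-nR)/\sqrt n)$ has mean $T\xi_n+o(1)$. Its covariance tends to $C-TT^{\mathsf T}$, the covariance of $(\eta,s)$ given $\xi$.

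Apply Lemma~\ref{lem:llt} with the centered $U(x_i,\omega_i)$ as local variables. For $T_{n,i}$ take the centered $g(\omega_i)$, without $g_1$ in the source case. If $\xi_n\to\xi$, then \eqref{eq:change} gives the limiting density $w(x)\e^{-u}\phi(\eta,0|\xi)$, restricted to $\eta_1=0$ for a source. This is the assertion. If $|\xi_n|\to\infty$, the mean of $\eta_n$ diverges by Property~\ref{prop:basic} a). Along a subsequence, either $y=\infty$ or the support of $\varphi$ escapes to infinity in the variable $T_n$. Both sides then tend to zero.

\emph{Part d).} Let $q_\omega(a)=p^*(a)L(a,\omega)$. For $x\in(\cA^*)^n$,
\begin{align}
M\prod_ip^*(x_i)=\sqrt n\,\e^{-u}\prod_iq_{\omega_i}(x_i).\label{eq:back}
\end{align}
The normalizing constant of the ensemble tends to one by the central limit theorem.

The vectors $q_{\omega_i}$ lie in a compact simplex. Their empirical distribution leaves any fixed weak neighborhood of the distribution of $q_Y$ with exponentially small $Q^n$-probability. After removing a set of $\mm_n$-measure $o(1)$ from $\{|\tau|\le N\}$, we may thus assume that it converges along every sequence $(\omega^n,\tau)$. We may also assume that $\tau$ converges and $\eta_n\to\eta$.

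Under $\prod_iq_{\omega_i}$, the vectors $(\log L(x_i,\omega_i),f(x_i))$ are independent. Their moments and characteristic functions are continuous functions of $q_{\omega_i}$ on the closed simplex. So Lemma~\ref{lem:llt} applies, by Property~\ref{prop:basic} a) and Assumption~\ref{asB} b). The conditional means of $\imath-R$ and $f(A)$ given $Y$ belong to the span of $g$. Consequently the limiting mean and covariance of $(\xi_n,(S-nR)/\sqrt n)$ are those of $(\xi,s)$ given $\eta$. By \eqref{eq:back}, the quantity in d) tends to
\begin{align*}
\int_\tau^{\tau+N}\e^{-u}\dd u\int h(\xi)\,\phi(\xi,s=0\,|\,\eta)\,\dd\xi=(1-\e^{-N})\e^{-\tau}I_\pi(\eta),
\end{align*}
where the equality is Bayes' rule. \hfill\IEEEQED

\end{document}
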